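# Bounded Matrix Games Sustain at Most Order √N Phenotypes Among N Individuals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a logarithmic factor, how much diversity a game can maintain in a well-mixed population of $N$ individuals without mutation. Under Moran dynamics with unit noise and coupling $1/N\le\lambda\le1/2$, every matrix game with payoffs in $[-1,1]$ is reduced to at most $\sqrt{8\lambda N}$ phenotypes in mean time $O(\sqrt{N/\lambda}\,\log N)$. The size and structure of the game are arbitrary. One such game keeps of order $\sqrt{\lambda N/\log N}$ phenotypes for any prescribed power of $N$. With the same noise, no zero-sum or bimatrix game has a smaller extinction rate than neutral evolution, at any population size. For a fixed zero-sum game with a completely mixed equilibrium, the quasi-stationary distribution converges as $N\to\infty$ to a density, whose mean is a Nash equilibrium.

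## I. Introduction

Evolutionary game theory accounts for polymorphism by frequency-dependent selection [1,2]. In the hawk-dove game each phenotype gains an advantage as it becomes rare, and the population settles at a mixed Nash equilibrium. The deterministic theory puts no limit on this mechanism. Payoff matrices with entries in $[-1,1]$ can hold any number $s$ of phenotypes in stable equilibrium.

A population of $N$ individuals, however, loses phenotypes by genetic drift. Lässig [3] described the period of coexistence by the leading eigenstate of the master equation. This is the quasi-stationary distribution, which he called a *quantum Nash equilibrium*. For the hawk-dove game with coupling $\lambda$ he found neutral behavior when $\lambda N\ll1$ and classical behavior when $\lambda N\gg1$. He proposed this as the general picture and named bimatrix games as a further case to examine. For fixed dynamics with an interior attractor, Faure and Schreiber [4] have since proved exponentially long coexistence for a wide class of chains.

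These results leave open how much diversity a game can protect in a population of given size. For symmetric balancing selection, diffusion approximations give about $\sqrt N$ alleles, up to logarithms [5,6]. Random interactions have been studied by mean-field methods [7]. Well-designed feedback loops might be expected to do much better, since a matrix with entries $\pm1$ can have all its singular values equal to $\sqrt s$. We know of no earlier bound that covers all games.

In this paper we prove such a bound for well-mixed populations without mutation, with per-capita rates bounded above and below. *No matrix game with bounded payoffs sustains more than order $\sqrt N$ phenotypes.* The estimate has explicit constants and holds from every initial state. It extends to birth-death dynamics with variable population size, and it is attained up to a factor of order $\sqrt{\log N}$.

The proof singles out one feature of the game: whether the advantage of one phenotype over another falls as the first replaces the second. Zero-sum and bimatrix games have no such pair. For frequency-independent noise we show that games without one never have an extinction rate below the neutral value, and we find all matrix games that attain this value. For a fixed zero-sum or bimatrix game and general smooth noise, we determine the limit of $N$ times the extinction rate.

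Several earlier results concern such games. Their replicator flow preserves a volume [2,8], and direct frequency dependence is known to be needed for stability in deterministic host-parasite models [9]. Extinction times of order $N$ were derived for three- and four-species cycles by stochastic averaging [10]. A matching-alleles model was found not to retain variation better than drift [11]. Absorption in polynomial time, with an exponent depending on the game, was proved for a related class of zero-sum chains [12].

Our treatment of these games adapts three ideas from incompressible flows: antisymmetry of the drift together with first integrals [13], flow-independent exit time bounds [14], and the use of isoperimetry for weak controls [15]. We apply them to the Markov chain itself, without a diffusion approximation.

Section II defines the dynamics and section III proves the square-root law. Section IV compares games with neutral evolution, section V treats the classical limit, and section VI discusses the results.

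## II. Games and Population Dynamics

The phenotypes $i=1,\dots,s$ are divided among $M$ populations. Population $p$ has $s_p\ge2$ phenotypes and $N$ individuals. A *pair* always means two distinct phenotypes of the same population. The numbers $n_i$ define frequencies $x=n/N$ in a product of simplices $X$ of dimension $\nu=s-M$. We write $V$ for the tangent space of $X$, and $x_{\min}=\min_i x_i$.

The payoffs $f_i$ are smooth functions on $X$. In a *matrix game*, $f=Ax$. This includes symmetric games ($M=1$), bimatrix games ($M=2$ with zero diagonal blocks) and zero-sum games ($A^T=-A$). The classical dynamics is the replicator equation

$$\dot x_i=v_i(x)=\lambda x_i(f_i-\bar f_i),\tag{1}$$

where $\lambda>0$ and $\bar f_i$ is the mean payoff in the population of $i$.

In the finite population, an individual of phenotype $j$ is replaced by one of phenotype $i$ at rate $Nx_ix_jr_{ij}(x)$, where

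$$r_{ij}=\sigma_{ij}+a_{ij},\qquad a_{ij}=\tfrac\lambda2(f_i-f_j),\qquad 0<r_0\le r_{ij}\le r_1\ \text{ on }X.\tag{2}$$

The smooth functions $\sigma_{ij}=\sigma_{ji}$ describe the noise. They correspond to the freedom in [3] of splitting fitness into births and deaths. For every choice, the mean velocity of $x$ is (1). Neutral evolution is the case $r_{ij}\equiv1$.

For $N\ge\max s_p$, let $\mathcal X$ be the set of states with all $n_i\ge1$, and let $\tau$ be the exit time from $\mathcal X$. Let $L$ be the generator acting on functions that vanish outside $\mathcal X$. By the Perron–Frobenius theorem, $L$ has a simple leading eigenvalue $-E$ with positive left and right eigenvectors. The normalized left eigenvector is the quantum Nash equilibrium $p^*$. Started from $p^*$, the time $\tau$ is exponential with *extinction rate* $E$.

For a pair, put $\partial_{ij}=\partial_i-\partial_j$ and

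$$c_{ij}(x)=-\partial_{ij}(f_i-f_j).\tag{3}$$

In a matrix game $c_{ij}=A_{ij}+A_{ji}-A_{ii}-A_{jj}$. In the hawk-dove game of [3] this is the cost of a fight, so we speak of a *hawk-dove pair* if $c_{ij}>0$ somewhere. Zero-sum and bimatrix games have $c_{ij}\equiv0$. The *effective coupling* is

$$g=\lambda N\max c_{ij}^{+}+\max(\partial_{ij}^2\sigma_{ij})^+,\tag{4}$$

with maxima over all pairs and all $x\in X$. For $|A_{ij}|\le1$ and affine $\sigma$ we have $g\le4\lambda N$, whatever the value of $s$.

## III. Quantum Games with Many Phenotypes

### A. The energy inequality

We give $\mathcal X$ the weight $m(n)=N^{-\nu}/h(x)$, where $h=\prod_ix_i$. The inner product and norm are those of $\ell^2(m)$.

A *line* for the pair $i,j$ is obtained by fixing all the other numbers. We index its points by $l=n_i=0,\dots,R$, where $R=n_i+n_j$. The endpoints lie outside $\mathcal X$, so $\phi_0=\phi_R=0$ for every function $\phi$ considered. The quantity $w=mx_ix_j$ is constant on a line. The line contributes to $mL\phi$ the term

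$$Nw\,[\,r^+_l(\phi_{l+1}-\phi_l)+r^-_l(\phi_{l-1}-\phi_l)\,],\tag{5}$$

where $r^+=r_{ij}$ and $r^-=r_{ji}$. The current $J_l=r^+_l-r^-_{l+1}$ satisfies

$$J_l-J_{l-1}=a_{l+1}-a_{l-1}-(\sigma_{l+1}-2\sigma_l+\sigma_{l-1})\ge-g/N^2.\tag{6}$$

Summing over the lines of all unordered pairs, define

$$D(\phi)=N^2\sum_{\rm lines}w\sum_{l=0}^{R-1}(\phi_{l+1}-\phi_l)^2,\qquad \Lambda_0=\sum_ps_p(s_p-1).\tag{7}$$

**Lemma 1.** *For every real function $\phi$ on $\mathcal X$,*

$$-N\langle\phi,L\phi\rangle\ge r_0D(\phi)-\tfrac14Mg\|\phi\|^2,\qquad D(\phi)\ge\Lambda_0\|\phi\|^2.\tag{8}$$

*The second inequality is an equality only for multiples of $h$. Neutral evolution has $NE=\Lambda_0$.*

*Proof.* Expanding the squares shows that

$$-N\langle\phi,L\phi\rangle=\frac{N^2}2\sum_{\rm lines}w\Big[\sum_{l=0}^{R-1}(r_l^++r^-_{l+1})(\phi_{l+1}-\phi_l)^2+\sum_{l=1}^{R-1}(J_l-J_{l-1})\phi_l^2\Big].\tag{9}$$

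The first inequality follows from (6) and $\sum_{\rm pairs}x_ix_j\le M/2$.

For neutral evolution, $-NL$ is symmetric with quadratic form $D$. The second difference of $x_ix_j$ along a line is $-2/N^2$, so $-NLh=\Lambda_0h$. Being positive, $h$ is the ground state, which is unique up to a factor. ∎

### B. The loss of diversity

Let $T_k$ be the first time at which at most $k$ phenotypes are present.

**Theorem 1.** *For every game with rates (2), the following hold.*

*(a) If $N\ge\max s_p$, then $NE\ge r_0\Lambda_0-Mg/4$.*

*(b) For every $s$, every initial state, and every real $k\ge M\max(2,\sqrt{g/r_0})$,*

$$\mathbb E\,T_k\le\frac{80MN}{r_0k}\,\log\frac{6Nr_1}{r_0}.\tag{10}$$

*Proof.* Part (a) is Lemma 1 applied to the leading eigenvector.

For (b) we treat many extinctions in a single norm. Suppose first that $S\le2k$ phenotypes are present initially, and discard the others. Let $\mathcal D$ be the set of states with more than $k$ phenotypes, and let $L$ now denote the generator killed outside $\mathcal D$. Give $\mathcal D$ the weight

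$$m_\theta(n)=\prod_{i:\,n_i>0}\frac\theta{n_i},\qquad\theta=\frac{r_0^2}{16r_1^2N}.$$

The set $\mathcal D$ is a union of faces, on each of which the set of phenotypes present is fixed. On a face, $m_\theta$ is a constant multiple of the weight $m$ of the corresponding subgame. Thus Lemma 1 applies there, with monomorphic populations contributing nothing.

Let $D(\phi)$ be the sum of the forms (7) over the faces, taken with weight $m_\theta$. A face with $k'>k\ge2M$ phenotypes has $\Lambda_0\ge k'^2/M-k'\ge k'^2/2M$. Hence

$$D(\phi)\ge\varepsilon\|\phi\|^2,\qquad\varepsilon=k^2/2M.$$

The hypotheses give $S\le2\varepsilon$ and $Mg/4\le r_0\varepsilon/2$.

The only terms of $N\langle\phi,L\phi\rangle$ not covered by Lemma 1 join different faces. They come from jumps $n\to n'=n+e_i-e_j$ with $n_j=1$, and each equals $m_\theta(n)\,n_i\,r_{ij}\,\phi(n)\phi(n')$.

The quantities $m_\theta(n)n_i\phi(n)^2$ are the contributions to $D(\phi)$ from the end bonds of the lines. Their sum is therefore at most $D(\phi)$. Moreover,

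$$m_\theta(n)\,n_i=\theta\,m_\theta(n')\,n'_i .$$

For given $n'$ there are at most $S$ choices of $j$, and for each of them the $n_i'$ sum to at most $N$. By the Cauchy–Schwarz inequality, the terms joining faces add up to at most

$$r_1\sqrt{\theta SN\,D(\phi)}\;\|\phi\|\le\tfrac14r_0D(\phi)+\tfrac1{16}r_0S\|\phi\|^2.\tag{11}$$

Combining this with (8) gives

$$N\langle\phi,L\phi\rangle\le r_0\varepsilon\big(-\tfrac34+\tfrac12+\tfrac18\big)\|\phi\|^2=-\tfrac18r_0\varepsilon\|\phi\|^2 .$$

Thus $\|e^{tL}\|\le e^{-r_0\varepsilon t/8N}$.

Now $\mathbb P_n(T_k>t)=e^{tL}1(n)$. We have $\|1\|^2\le(1+\theta N)^S\le2^S$ and $m_\theta(n)\ge(\theta/N)^S$. With $\mathcal L=\log(6Nr_1/r_0)$, it follows that

$$\mathbb P_n(T_k>t)\le(2N/\theta)^{S/2}e^{-r_0\varepsilon t/8N}\le\exp\Big(2k\mathcal L-\frac{r_0k^2t}{16MN}\Big).$$

Integrating the minimum of this bound and $1$ gives $\mathbb E\,T_k\le40MN\mathcal L/(r_0k)$.

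For a general initial state, apply this estimate to the descent from $2^{j+1}k$ to $2^jk$ phenotypes. The strong Markov property and a sum over $j\ge0$ give (10). ∎

A fixed population size is not essential. Suppose instead that individuals of phenotype $i$ give birth and die at rates $b_i(n)$ and $d_i(n)$. Let $\Omega$ be a set of states with total size $|n|\le N$.

**Theorem 2.** *Assume that all $b_i,d_i$ lie in $[r_0,r_1]$ on $\Omega$ and at its nearest neighbors. Assume also that $b_i$ and $d_i$ change by at most $\kappa/N$ between $n\in\Omega$ and $n\pm e_i$. Then Theorem 1(b), with $M=2$ and $g=2\kappa N$, holds for the minimum of $T_k$ and the exit time from $\Omega$.*

*Proof.* Use the weight $m_\theta$, functions supported in $\Omega$, and lines on which only $n_i$ varies. On these lines $w=m_\theta n_i$ is constant. Put $D(\phi)=N\sum_{\rm lines}w\sum_l(\phi_{l+1}-\phi_l)^2$.

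The identity (9) holds with $N$ in place of $N^2$, with $r^+=b_i$ and $r^-=d_i$. Since $J_l-J_{l-1}\ge-2\kappa/N$, on each face

$$-N\langle\phi,L\phi\rangle\ge r_0D(\phi)-\kappa N\|\phi\|^2.$$

Hardy's inequality states that $\sum_l\phi_l^2/l^2\le4\sum_l(\phi_{l+1}-\phi_l)^2$ when $\phi_0=0$. On a face with more than $k$ phenotypes, $N\sum_i1/n_i\ge k^2$. Hence $D(\phi)\ge k^2\|\phi\|^2/4$.

Extinctions are jumps $n\to n'=n-e_j$ with $m_\theta(n)=\theta m_\theta(n')$, and at most $S$ of them end at a given $n'$. So (11) holds, and the rest of the proof is unchanged. ∎

Theorem 2 covers the master equation of [3] when its birth and death matrices have bounded entries and $\lambda$ is small. One takes $\Omega=\{n^*/2\le|n|\le2n^*\}$, where $n^*$ is the carrying capacity. The constants $\kappa,r_0,r_1$ are then independent of $s$ and $n^*$.

### C. A many-strategy hawk-dove game

**Theorem 3.** *Let $M=1$, $\sigma\equiv1$, $\lambda\le1/2$ and $A=-I$. If $z=\lambda N/(16s^2)\ge1$, then*

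$$E\le\lambda ze^{-z},\qquad\text{that is,}\qquad NE\le16s^2z^2e^{-z}.\tag{12}$$

*Proof.* The number $n_i$ rises and falls at total rates $n_i(1-x_i\pm t_i)$, where $t_i=\frac\lambda2(\sum_jx_j^2-x_i)$. Put

$$\beta=\lambda/4s,\qquad q=1-\beta,\qquad R=\lfloor N/2s\rfloor.$$

Then $\beta R\ge z$. Whenever $n_i\le R$, we have $t_i\ge\beta\ge2s/N$.

Define a concave function $G$ by $G(0)=0$ and $G(l+1)-G(l)=\gamma_l=(q^l-q^R)^+$. Let $\phi=\prod_iG(n_i)$. A replacement of $j$ by $i$ multiplies $\phi$ by $(1+\alpha_i)(1-\alpha_j')$, where

$$\alpha_i=\frac{\gamma_{n_i}}{G(n_i)},\qquad\alpha'_j=\frac{\gamma_{n_j-1}}{G(n_j)}\le\frac1{n_j}.$$

Using $r_{ij}\le2$ in the terms $\alpha_i\alpha_j'$, we obtain

$$\frac{L\phi}\phi\ge\sum_i\frac{n_i}{G(n_i)}\Big[\Big(1-x_i+t_i-\frac{2s}N\Big)\gamma_{n_i}-(1-x_i-t_i)\gamma_{n_i-1}\Big].$$

The bracket vanishes for $n_i>R$. For $n_i=l\le R$ we have $\gamma_l=q\gamma_{l-1}-\beta q^R$, so the bracket is at least

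$$(1-x_i)\gamma_l-(1-x_i-\beta)\gamma_{l-1}=\beta x_i\gamma_{l-1}-(1-x_i)\beta q^R\ge-\beta e^{-\beta R}.$$

Also $\beta G(R)=1-(1+\beta R)q^R\ge1-2/e\ge1/4$. By concavity, $l/G(l)\le R/G(R)\le4\beta R$. Therefore

$$-L\phi\le\lambda\,\beta R\,e^{-\beta R}\phi\le\lambda ze^{-z}\phi.$$

Summing against $p^*$ gives (12). ∎

**Corollary (square-root law).** *Let $M=1$, $\sigma\equiv1$ and $1/N\le\lambda\le1/2$.*

*(a) For every matrix game with $|A_{ij}|\le1$ and every initial state, the mean time until at most $\sqrt{8\lambda N}$ phenotypes remain is at most $57\sqrt{N/\lambda}\,\log(18N)$.*

*(b) If $B\ge1$ and $2\le s\le\sqrt{\lambda N/(32B\log N)}$, then the game $A=-I$, started from $p^*$, keeps all $s$ phenotypes for a mean time of at least $N^B$.*

*Proof.* For (a), use (10) with $r_0=1/2$, $r_1=3/2$ and $g\le4\lambda N$. For (b), we have $z\ge2B\log N$ and $E\le e^{-z/2}$. ∎

## IV. The Role of Hawk-Dove Pairs

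We now ask which games can outlast neutral evolution. Write $L=L_\sigma+K$, where $L_\sigma$ has rates $\sigma_{ij}$ in place of $r_{ij}$ and

$$K\phi(n)=\sum_{\rm pairs}Nx_ix_ja_{ij}\,[\phi(n+e_i-e_j)-\phi(n-e_i+e_j)].\tag{13}$$

If all $c_{ij}\equiv0$, then $a_{ij}$ is constant on lines, and $K$ is antisymmetric in $\ell^2(m)$.

**Theorem 4.** *Assume (2) and $N\ge\max s_p$.*

*(a) If $\sigma\equiv1$ and there is no hawk-dove pair, then $E$ is at least the neutral rate $\Lambda_0/N$. For a matrix game with $N\ge\max s_p+2$, equality holds exactly when all $c_{ij}=0$ and $\sum_i(f_i-\bar f_i)\equiv0$. In that case $p^*$ is uniform.*

*(b) For every game, every $\sigma$ and every initial state, $\mathbb E\,\tau\le CNe^{Cg}$, where $C$ depends only on $s$ and $r_0$. The same holds for the time until every population is monomorphic.*

*(c) If a matrix game $A$ has a hawk-dove pair, there is an antisymmetric matrix $Z$ with the following property. For the game $A+Z$, with $\sigma\equiv1$ and any sufficiently small fixed $\lambda$, the rate $E$ is exponentially small as $N\to\infty$.*

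Adding $Z$ does not change the $c_{ij}$. So for $\sigma\equiv1$, all games $A+Z$ obey the neutral bound if and only if $A$ has no hawk-dove pair. For bimatrix games, the equality case consists of the harmonic games of [16], up to non-strategic terms.

*Proof of (a).* Summation by parts gives

$$-N\langle\phi,L\phi\rangle=D(\phi)+N^2\sum_{\rm lines}w\sum_l(a_{l+1}-a_l)\phi_l\phi_{l+1}.$$

Take for $\phi$ the positive right eigenvector. The last sum is nonnegative, so $NE\ge\Lambda_0$ by Lemma 1.

In a matrix game, equality forces $c_{ij}=0$ and $\phi\propto h$, and hence $Kh=0$. From (13),

$$Kh=\lambda h\sum_{\rm pairs}(f_i-f_j)(x_j-x_i)=\lambda h\sum_i(f_i-\bar f_i).$$

The last sum is a polynomial of degree at most two. When $N\ge\max s_p+2$, it vanishes on $\mathcal X$ only if it vanishes on $X$.

Conversely, under the stated conditions $h$ is an eigenvector of both $L$ and its adjoint, with eigenvalue $-\Lambda_0/N$. Then $p^*\propto mh$, which is constant. ∎

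Part (b) rests on an isoperimetric inequality. For $U\subset\mathcal X$ define

$$\operatorname{Per}(U)=\sum Nm(n)\sqrt{x_ix_j},$$

where the sum runs over all jumps $n\to n+e_i-e_j$ that leave $U$, including those that leave $\mathcal X$.

**Lemma 2.** *With $C=C(s)$, every nonempty $U\subset\mathcal X$ satisfies*

$$I(m(U))\le C\operatorname{Per}(U),\qquad I(y)=\max(y^{1-1/\nu},y^2).\tag{14}$$

*Proof.* Split $\mathcal X$ into at most $s^M$ regions according to a most frequent phenotype in each population. In one region, use the remaining $\nu$ numbers as coordinates, and let $\pi=\prod1/n_i$ be their product weight. Then $\pi\le m\le s^M\pi$. Since $x_{\min}$ is at most the geometric mean of these $\nu$ frequencies,

$$\sum_{\mathcal X}m\,x_{\min}^{1/2}\le C.\tag{15}$$

Let $U'$ be the part of $U$ in one region. The Loomis–Whitney inequality for product measures [17] bounds $\pi(U')^{\nu-1}$ by the product of the weights of the $\nu$ coordinate projections of $U'$. Each point of a projection corresponds to a line that meets $U$. This line contributes at least $Nw$ to the perimeter, and $Nw$ is at least the weight of the point. Hence $\pi(U')^{1-1/\nu}\le\operatorname{Per}(U)$, which gives the first bound in (14).

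Next fix an ordered pair $i,j$ and a line that meets $U$. Let $l_*$ be the least value of $n_i$ in $U$ on that line. The jump that lowers $n_i$ from $l_*$ contributes at least $wN^{3/2}l_*^{-1/2}$ to the perimeter. The points of $U$ on the line with $x_j\ge1/s$ satisfy

$$\sum m\,x_i^{-1/2}\le sw\sum_{l\ge l_*}(N/l)^{3/2}\le3swN^{3/2}l_*^{-1/2}.$$

Every state has a pair with $x_i=x_{\min}$ and $x_j\ge1/s$. Thus $\sum_Um\,x_{\min}^{-1/2}\le3s\operatorname{Per}(U)$. The Cauchy–Schwarz inequality and (15) now give $m(U)^2\le C\operatorname{Per}(U)$. ∎

*Proof of Theorem 4(b).* We add a weak control that forces extinction, and then estimate the cost of removing it. Put $\delta=(1+g)/N$.

First, for each pair $i<j$, raise $r_{ij}$ by $gx_i/N$. Call the new generator $L'$. By (6), its current $J'$ is nondecreasing on every line. For $\psi\ge0$, formula (5) then gives

$$\sum_{\mathcal X}mL'\psi\le N\sum_{\rm lines}w\sum_l(J'_{l-1}-J'_l)\psi_l\le0.\tag{16}$$

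Next, in each state allow any subset of the $r_{ij}$ to be raised by a further $\delta/\sqrt{x_ix_j}$. This is a finite control problem in which every policy leads to absorption. It has an optimal stationary policy, whose mean exit time $T$ satisfies Bellman's equation

$$1=-L'T(n)+\delta\sum_{n\to n'}N\sqrt{x_ix_j}\,(T(n)-T(n'))^+.\tag{17}$$

For $t\ge0$ let $U_t=\{T>t\}$ and $\psi=(T-t)^+$. Then $L'\psi\ge L'T$ on $U_t$, and $L'\psi\ge0$ on the rest of $\mathcal X$. By (16), $\sum_{U_t}mL'T\le0$. Summing (17) over $U_t$ with weight $m$ therefore gives

$$m(U_t)\ge\delta\int_t^\infty\operatorname{Per}(U_u)\,du=:Y(t).$$

By Lemma 2, $-Y'\ge\delta I(Y)/C$ for almost every $t<\max T$. Since $\int_0^\infty dy/I(y)=\nu+1$, we obtain $\max T\le C/\delta$. So the controlled law $\mathbb Q$ has $\mathbb Q(\tau\le t_0)\ge1/2$ for $t_0=2C/\delta$.

The controlled rates satisfy $0\le\tilde r_{ij}-r_{ij}\le2\delta/\sqrt{x_ix_j}$. The relative entropy $H$ of $\mathbb Q$ with respect to $\mathbb P$, up to time $\min(\tau,t_0)$, thus obeys

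$$H\le t_0\max_n\sum_{i,j}Nx_ix_j\frac{(\tilde r_{ij}-r_{ij})^2}{2r_0}\le Ct_0N\delta^2\le C(1+g).$$

For any event $F$ we have $\mathbb Q(F)\log(1/\mathbb P(F))\le H+\log2$. Hence $\mathbb P(\tau\le t_0)\ge e^{-C(1+g)}$ from every state, and the Markov property gives the bound on $\mathbb E\tau$. Applying this bound to at most $\nu$ successive subgames bounds the time to monomorphism. ∎

*Proof of Theorem 4(c).* Choose an interior point $x^*$ with $\sum_{\rm pairs}c_{ij}x_i^*x_j^*>0$. Such points exist near the state in which the members of the hawk-dove pair have frequency $1/2$ and all other populations are monomorphic.

Give $V$ the inner product $\sum_i\xi_i\eta_i/x_i^*$. The operator on $V$ that represents the form $\eta^TA\xi$ is

$$\xi\mapsto\sum_{\rm pairs}x_i^*x_j^*(e_i-e_j)(e_i-e_j)^TA\xi.$$

Its trace is $-\sum c_{ij}x_i^*x_j^*<0$. A real matrix with negative trace can be made stable by adding a skew-symmetric matrix [18]. This defines the form $Z$ on $V$. Since $x^*\notin V$, we can extend $Z$ antisymmetrically to $\mathbb R^s$ so that $\eta^T(A+Z)x^*=0$ for all $\eta\in V$.

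Then $x^*$ is a rest point of (1) for the game $A+Z$, and its Jacobian is $\lambda$ times the stabilized operator. The time-one flow maps a small closed ellipsoid around $x^*$ into its interior. On a fixed time interval, the chain deviates from the flow by a fixed distance only with probability exponentially small in $N$ [19]. So from any state in the ellipsoid, it survives and is in the ellipsoid again at time one, except with exponentially small probability. Iterating gives the bound on $E$. ∎

## V. The Classical Limit of Zero-Sum and Bimatrix Games

In this section the game, $\lambda$ and $\sigma$ are fixed, all $c_{ij}\equiv0$, and $N\to\infty$. Constants may depend on the fixed data. We write $D_N$ for the lattice form (7).

Normalize Lebesgue measure on $V$ so that a cell of the lattice $\mathbb Z^s\cap V$ has volume one, and let $d\mu=dx/h$. We have $v\cdot\nabla=\sum_{\rm pairs}b_{ij}\partial_{ij}$ with $b_{ij}=2a_{ij}x_ix_j$. Since $\partial_{ij}(b_{ij}/h)=0$, the flow preserves $\mu$. Define

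$$D(\phi)=\sum_{\rm pairs}\int x_ix_j(\partial_{ij}\phi)^2d\mu,\qquad\mathcal E(\phi,\psi)=\sum_{\rm pairs}\int x_ix_j\,\partial_{ij}\phi\;\partial_{ij}(\sigma_{ij}\psi)\,d\mu.$$

Let $\mathcal H$ be the Hilbert space of functions $\phi\in H^1_{\rm loc}$ on the interior of $X$ with $D(\phi)+\int\phi^2x_{\min}^{-1}d\mu<\infty$. The *conserved quantities of finite energy* form the closed subspace

$$\mathcal I=\{\phi\in\mathcal H:\ v\cdot\nabla\phi=0\}.$$

Inner products of functions on $X$ are taken in $L^2(\mu)$.

**Theorem 5.** *Fix a game with rates (2) and all $c_{ij}\equiv0$.*

*(a) If $\mathcal I=\{0\}$, then $NE\to\infty$.*

*(b) Otherwise $NE\to\Lambda\in(0,\infty)$. Here $\Lambda$ is the least real number for which some nonzero $\rho\in\mathcal I$ satisfies*

$$\mathcal E(\psi,\rho)=\Lambda\langle\psi,\rho\rangle\quad\text{for all }\psi\in\mathcal I.\tag{18}$$

*Every weak limit point of $p^*$ has the form $\rho\,d\mu$ with such a $\rho\ge0$. In a matrix game its mean is a completely mixed Nash equilibrium.*

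*(c) A zero-sum game with a completely mixed Nash equilibrium falls under (b). In this case $p^*$ converges, and the limit density is positive almost everywhere.*

For $\sigma\equiv1$, the number $\Lambda$ is the minimum of $D(\phi)/\|\phi\|^2$ over $\mathcal I\setminus\{0\}$, as for diffusions [13].

### A. Lattice approximation of conserved quantities

We identify a lattice function $\phi$ with the step function equal to $\phi(n)/\sqrt{h(n/N)}$ on the cell centered at $n/N$. We identify $\phi\in L^2(\mu)$ with $\phi/\sqrt h$. Both maps are isometries into $L^2(dx)$ on the affine hull of $X$. Convergence refers to this space, and operators are extended to it by zero.

Apply Hardy's inequality on the lines of a pair with $x_i=x_{\min}$ and $x_j\ge1/s$. This gives

$$\sum_{\mathcal X}m\,\phi^2/x_{\min}\le8sD_N(\phi).\tag{19}$$

The same argument gives the continuous analogue for $\phi\in C_c^\infty$.

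Let $\chi_N=\prod_i\chi(Nx_i)$, where $\chi$ is smooth, vanishes on $[0,6s]$ and equals one on $[12s,\infty)$. Then $x_ix_j(\partial_{ij}\chi_N)^2\le C/x_{\min}$, so $\chi_N\phi\to\phi$ in $\mathcal H$ by dominated convergence. Hence $C_c^\infty$ is dense in $\mathcal H$, and $D^{1/2}$ is an equivalent norm.

Suppose that $D_N(\phi_N)$ is bounded. The Kolmogorov–Riesz criterion applies in the interior, and (19) controls the norm near the boundary. So a subsequence converges in norm to an element of $\mathcal H$, with locally weakly convergent difference quotients. For the same reasons, $\mathcal H$ embeds compactly in $L^2(\mu)$.

Summation by parts gives

$$\mathcal E_N(\phi,\psi):=-N\langle L_\sigma\phi,\psi\rangle=N^2\sum_{\rm lines}w\sum_l(\phi_{l+1}-\phi_l)\big((\sigma\psi)_{l+1}-(\sigma\psi)_l\big).$$

Since $\sigma\ge r_0$, there is a constant $\kappa>0$ such that

$$|\mathcal E_N(\phi,\psi)|\le C\sqrt{D_N(\phi)D_N(\psi)},\qquad\mathcal E_N(\phi,\phi)+\kappa\|\phi\|^2\ge D_N(\phi)/C.\tag{20}$$

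The same bounds hold for $\mathcal E$. The main difficulty is that a conserved quantity may have only one derivative, while its lattice version must be conserved to accuracy $o(1/N)$.

**Lemma 3.** *For each $\phi\in\mathcal I$ there are lattice functions $\phi_N\to\phi$ with the following property. Whenever $\psi_N\to\psi$ and $D_N(\psi_N)$ is bounded,*

$$\mathcal E_N(\psi_N,\phi_N)\to\mathcal E(\psi,\phi),\qquad N\langle\psi_N,K\phi_N\rangle\to0.\tag{21}$$

*Proof.* Take a smooth even probability density on $V$ supported in $|y|_\infty\le1$. Convolve it with the uniform measures on the segments $[-e/2,e/2]$, where $e=e_i-e_j$, one for each pair. Call the result $\omega$.

Call $\zeta$ admissible if it vanishes where $x_{\min}<6s/N$, and put

$$S_N\zeta(n)=\int\zeta\big((n+y)/N\big)\,\omega(y)\,dy.$$

Let $\zeta^\sharp(n)$ be the mean of $|\zeta|$ over the ball of sup-norm radius $2s/N$ around $n/N$. If this ball meets the support of $\zeta$, each $x_i$ varies on it by a factor of at most three. For any fixed product $W$ of powers of the $x_i$ and $x_{\min}$, Jensen's inequality then gives

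$$\sum m\,W(\zeta^\sharp)^2\le C\int W\zeta^2d\mu.\tag{22}$$

In particular $D_N(S_N\zeta)\le CD(\zeta)$ for admissible $\zeta\in\mathcal H$. We claim that $\Delta_N\zeta=N[KS_N\zeta-S_N(v\cdot\nabla\zeta)]$ satisfies

$$|\langle\psi,\Delta_N\zeta\rangle|\le C\sqrt{D_N(\psi)D(\zeta)}.\tag{23}$$

Fix a pair and a line. Let $F(t)$ be the value of $S_N\partial_{ij}\zeta$ at the real position $n_i=t$. At $n_i=l$ the pair contributes to $\Delta_N\zeta$ the two terms

$$N\big[b_{ij}F(l)-S_N(b_{ij}\partial_{ij}\zeta)\big]+Nb_{ij}\Big[\frac12\int_{l-1}^{l+1}F-F(l)\Big].$$

Since $|\nabla b_{ij}|\le C(x_i+x_j)$, the first term is bounded by $C(x_i+x_j)(\partial_{ij}\zeta)^\sharp$. Also $(x_i+x_j)^2\le2x_ix_j/x_{\min}$. So this term obeys (23), by (19) and (22).

For the second term we use the segment factor of $\omega$ that belongs to this pair. It gives $F(t)=\Pi(t+\frac12)-\Pi(t-\frac12)$, where $\Pi'$ is the average of $\partial_{ij}\zeta$ against the remaining factors. The second bracket therefore equals $\Gamma(l+\frac12)-\Gamma(l-\frac12)$, where

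$$\Gamma(t)=\frac12\int_{t-1}^{t+1}\Pi-\Pi(t),\qquad|\Gamma(l\pm\tfrac12)|\le C(\partial_{ij}\zeta)^\sharp(n).$$

The coefficient $mb_{ij}=2a_{ij}w$ is constant on the line. Summation by parts thus moves the difference onto $\psi$, and (22) completes the proof of (23).

For fixed $\zeta\in C_c^\infty$, Taylor's formula gives $\Delta_N\zeta=O(1/N)$, because $\omega$ is even and (13) uses central differences. For such $\zeta$ we also have $S_N\zeta\to\zeta$ and $\mathcal E_N(\psi_N,S_N\zeta)\to\mathcal E(\psi,\zeta)$.

Now set $\phi_N=S_N(\chi_N\phi)$. Approximate $\phi$ in $\mathcal H$ by $\zeta\in C_c^\infty$, and apply the uniform bounds to $\chi_N\phi-\zeta$. This gives $\phi_N\to\phi$, the first limit in (21), and $\langle\psi_N,\Delta_N(\chi_N\phi)\rangle\to0$.

Finally, $v\cdot\nabla(\chi_N\phi)=\phi\,v\cdot\nabla\chi_N$. Since $|v_i|\le Cx_i$, this is bounded by $C|\phi|$, and it is supported where $N\le12s/x_{\min}$. By (19) and (22),

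$$N\,|\langle\psi_N,S_N(\phi\,v\cdot\nabla\chi_N)\rangle|\le C\Big(\int_{x_{\min}\le12s/N}\frac{\phi^2}{x_{\min}}\,d\mu\Big)^{1/2}\to0.$$

This proves the second limit in (21). ∎

### B. Proof of Theorem 5

*Resolvents.* Let $\mathcal R_N=(\kappa-NL)^{-1}$. By the Lax–Milgram theorem, for each $y\in L^2$ there is a unique $u=\mathcal Ry\in\mathcal I$ with

$$\mathcal E(u,\psi)+\kappa\langle u,\psi\rangle=\langle y,\psi\rangle\quad\text{for all }\psi\in\mathcal I.$$

The operator $\mathcal R$ is compact.

Suppose that $y_N\to y$ weakly, and let $u_N=\mathcal R_Ny_N$. Antisymmetry of $K$ gives

$$\mathcal E_N(u_N,\psi)+N\langle u_N,K\psi\rangle+\kappa\langle u_N,\psi\rangle=\langle y_N,\psi\rangle.$$

Taking $\psi=u_N$ bounds $D_N(u_N)$. So every subsequence has a further subsequence converging in norm to some $u\in\mathcal H$. Taking $\psi\in C_c^\infty$ and dividing by $N$ gives $\int u\,v\cdot\nabla\psi\,d\mu=0$, so $u\in\mathcal I$. Taking for $\psi$ the functions of Lemma 3 gives $u=\mathcal Ry$.

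Thus $\mathcal R_Ny_N\to\mathcal Ry$ in norm. Since $\mathcal R$ is compact, $\|\mathcal R_N-\mathcal R\|\to0$. In particular, $\mathcal R$ preserves positivity. The spectral radius is continuous at a compact operator, so $1/(\kappa+NE)$ converges to the spectral radius $\varrho$ of $\mathcal R$. This proves (a).

*The limit is finite when $\mathcal I\ne\{0\}$.* Let $\phi\in\mathcal I$ be bounded, let $u\in\mathcal I$ be nonnegative, and let $\epsilon>0$. Then $\psi=\phi^2/(u+\epsilon)$ belongs to $\mathcal I$. The chain rule and Young's inequality give

$$\max\{\mathcal E(u,\psi),\mathcal E(\psi,u)\}\le CD(\phi)-\frac{r_0}2\sum_{\rm pairs}\int x_ix_j\phi^2\big(\partial_{ij}\log(u+\epsilon)\big)^2d\mu.\tag{24}$$

The space $\mathcal I$ is stable under absolute values and truncation, so it contains a bounded nonzero $\phi\ge0$. Put $y_k=\mathcal R^k\phi$. Apply (24) with $u=y_{k+1}$ and let $\epsilon\to0$. We obtain $\int\phi^2y_k/y_{k+1}\,d\mu\le C_1$, with $C_1$ independent of $k$. By induction, every $y_k$ is positive almost everywhere on $\{\phi>0\}$. The inequality of arithmetic and geometric means gives

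$$\int\phi^2(\phi/y_k)^{1/k}d\mu\le C_1.$$

If $\varrho=0$, then $\sum_kt^k\|y_k\|^2<\infty$ for every $t>0$. Then $y_k^{1/k}\to0$ almost everywhere, which contradicts Fatou's lemma. Hence $\varrho>0$ and $NE\to\Lambda=1/\varrho-\kappa$. Since $g$ does not depend on $N$ here, Theorem 4(b) gives $\Lambda>0$.

*Limit distributions.* Let $\rho_N\propto p^*/m$ with $\|\rho_N\|=1$. Then $\mathcal E_N(\rho_N,\rho_N)=NE$, so $D_N(\rho_N)$ is bounded. Along subsequences $\rho_N\to\rho\ge0$, where $\|\rho\|=1$ and $\mathcal R^*\rho=\varrho\rho$. This equation is equivalent to (18) with $\rho\in\mathcal I$. A smaller real eigenvalue in (18) would give an eigenvalue of $\mathcal R^*$ larger than $\varrho$, so $\Lambda$ is the least one.

By (15), (19) and the Cauchy–Schwarz inequality,

$$\sum_{x_{\min}<\epsilon}m\rho_N\le C\epsilon^{1/4}.$$

So no mass escapes to the boundary, and along the subsequence $p^*$ converges to the normalized measure $\rho\,d\mu$.

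Test the equation $v\cdot\nabla\rho=0$ against $\chi_N\log(x_i/x_j)$. The cutoff error tends to zero, since $v\cdot\nabla\chi_N$ is bounded and $\rho\log x_{\min}$ is $\mu$-integrable. This gives $\int(f_i-f_j)\rho\,d\mu=0$ for every pair. For linear $f$, the mean is therefore an interior point at which the payoffs within each population are equal. This proves (b).

*Zero-sum games.* Let $x^*$ be a completely mixed equilibrium, and put $\Phi=-\sum_ix_i^*\log x_i$. Then

$$v\cdot\nabla\Phi=\lambda(x-x^*)^TA(x-x^*)=0.$$

Since $\Phi\to\infty$ at the boundary, suitable functions of $\Phi$ lie in $\mathcal I\cap C_c^\infty$ and equal one on any prescribed compact set. In particular $\mathcal I\neq\{0\}$.

Let $u\ge0$ be a nonzero eigenfunction of $\mathcal R$ or $\mathcal R^*$ with eigenvalue $\varrho$. The left side of (24) is then nonnegative. Hence $\nabla\log(u+\epsilon)$ is bounded in $L^2_{\rm loc}$ as $\epsilon\to0$, and Poincaré's inequality gives $u>0$ almost everywhere. Such an eigenfunction $u$ of $\mathcal R$ exists, as a limit of the right Perron vectors.

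Let $y$ be the difference of two limit densities. Positivity gives $\mathcal R^*y^+\ge\varrho y^+$, and pairing with $u$ forces equality. Thus $y^+$ is either zero or positive almost everywhere. Since $\int y\,d\mu=0$, we conclude that $y=0$. This proves (c). ∎

## VI. Results and Discussion

The square-root law expresses a balance of volumes in logarithmic coordinates. In one population with $s$ phenotypes, noise spreads the distribution at a rate of at least order $s^2/N$. Selection compresses it at the rate $\lambda\sum c_{ij}x_ix_j$, which for bounded payoffs is $O(\lambda)$ however large $s$ is. Feedback loops through other phenotypes do not enter this sum.

The crossover parameter $\lambda N$ of the hawk-dove game therefore becomes $\lambda N/s^2$ for bounded matrix games with unit noise. When this ratio is small, Theorem 1(a) shows that no game lowers the extinction rate appreciably below the neutral value. When it is large, the game of Theorem 3 lowers it exponentially. The crossover is thus located up to a constant factor.

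Without a hawk-dove pair, even strong coupling gives no long-lived polymorphism. For fixed $s$ and fixed noise, with rates bounded below, fixation takes mean time $O(N)$ uniformly in the payoffs. In a zero-sum game with a completely mixed equilibrium, the quantum Nash equilibrium also keeps a width of order one as $N\to\infty$. The classical equilibrium is recovered as its mean.

Three questions remain open. For lifetimes polynomial in $N$, the two bounds of the Corollary differ by a factor of order $\sqrt{\log N}$. We do not know whether the logarithm in (10) is needed. We also have no criterion, in terms of the payoffs, for a general bimatrix game to have $\mathcal I\ne\{0\}$. Mutation and spatial structure lie outside the model and may raise the limit on diversity.
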